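# Robust Pricing with Limited Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopolist who commits to a deterministic price path and minimizes her worst-case regret against customers with unknown valuations and arrival times. This problem has been solved for myopic and for strategic customers. We let customers compare the current price only with those in a rolling window, and we determine how short the window must be before the strategic regret can be improved.

In discrete time, with discount factor $\delta$ and a window of $L$ periods, the strategic regret remains optimal for every season length and valuation range if and only if $\delta^L+\delta^{L+1}+\delta^{2L+2}\le1$. In continuous time, with an unlimited season, valuations in $[0,1]$, discount rate $r$ and window $w$, the regret equals the strategic value $1/e$ if and only if $w\ge\ln(2)/r$. In that setting we also compute the regret for every $w$ when customers are present at launch, and we characterize when late arrivals increase it. For sufficiently short windows we find the exact regret with unknown arrivals, which is $1/4+rw/2+O((rw)^2)$. On an intermediate range of windows we obtain only bounds.

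*Key words:* optimal pricing, limited foresight, strategic consumers, minimax regret

## 1. Introduction

A customer who is deciding whether to buy today may know next week's prices and give no thought to next year's. The minimax-regret theory of Liu (working paper) and Caldentey et al. (2017) covers the two extremes of this behavior. A myopic customer ignores all future prices, and a strategic customer considers all of them. With valuations in $[0,1]$, continuous time and an unlimited season, the minimax regrets are $1/4$ and $1/e$ respectively.

These solutions do not tell the seller what to do in between. Consider Liu's maximal myopic path $\min\{1,1/(4(1-e^{-rt}))\}$. A customer with valuation just below $1$ sees his discounted utility improve until about time $\ln(2)/r$. If he is present at launch and looks ahead by any positive amount, he waits until then, and the regret rises from $1/4$ to nearly $3/4$. The strategic policy is safe, but it makes no use of the customer's limited view.

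The seller can exploit that view by pausing. If she holds a price for longer than the window, customers who see the price appear cannot see the next markdown, and they buy as soon as they can afford to. A pause also delays everybody else. We study when this trade is worthwhile.

### 1.1. Contributions

Our main contribution is a sharp limit on how far the strategic guarantee can be improved. All results concern deterministic policies and a common discount rate.

In Section 4 we work in Liu's discrete-time model. We show that her strategic regret is optimal for all season lengths and valuation ranges exactly when $\delta^L+\delta^{L+1}+\delta^{2L+2}\le1$. In the limit of long seasons the exact condition is $\delta^L+\delta^{L+1}\le1$.

In Section 5 we turn to continuous time, with an unlimited season and valuations in $[0,1]$. A customer who looks ahead by one half-life of the discount factor, $\ln(2)/r$, is exactly as costly as a fully strategic one. Every shorter window can be exploited. The policies that do so begin with a gradual markdown and end with a staircase, so discrete pricing arises even though prices can be changed at any time.

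In the same setting we obtain a formula for the regret against customers present at launch, and a necessary and sufficient condition for it to remain valid with unknown arrivals. We also solve the unknown-arrival problem exactly for sufficiently short windows. There a staircase restores the myopic regret up to $rw/2+O((rw)^2)$, and no policy does better.

Section 2 reviews related work, Section 3 presents the model, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2. Related Literature

The closest works are Liu (working paper) and Caldentey et al. (2017). We take from them the regret criterion, the use of threshold valuations, and the construction of prices by making delay constraints bind backwards in time. Their models build on the static problem of Bergemann and Schlag (2008), in which $1/e$ is the regret of the best randomized price.

Stokey (1979) shows that a committed seller with a prior can do no better than a constant price against strategic customers who share her discount rate. Against a finite window, that seller gains from a late markdown whenever some customers have positive valuations below her price. A finite window beyond which nothing can be gained is therefore a feature of the regret criterion.

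Windows appear in Besbes and Lobel (2015), Liu and Cooper (2015) and Lobel (2020), where they are deadlines after which the customer leaves. Our customer stays, and his window moves with him. The idea of a rolling forecast of limited length is borrowed from Jehiel (1995). Aflaki et al. (2020) study a different intermediate model, in which customers choose whether to become strategic. We know of no earlier minimax-regret analysis with limited foresight.

## 3. Model Description

Valuations lie in $[\underline v,1]$, where $0\le\underline v<1$. Capacity is unlimited, so regret adds over customers and it suffices to consider one.

We label each date by its discount factor, so **earlier dates are larger numbers**. In discrete time the dates are $x_t=\delta^{t-1}$ for $t=1,\dots,N$, with $0<\delta<1$. In continuous time they are $x=e^{-rt}\in(0,1]$. A policy is a price function $p\ge0$ that is constant on each of finitely many intervals $(z_{j+1},z_j]$. We set $\beta=\delta^L$ for a window of $L$ periods, and $\beta=e^{-rw}$ for a window of length $w>0$.

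**Definition 1.** A date $y$ is *visible* from $x$ if $\beta x\le y<x$. A customer $(v,a)$ has valuation $v$, arrival date $a$ and utility $u(x)=x(v-p(x))$. He *accepts* at $x$ if $u(x)\ge0$ and $u(x)\ge u(y)$ for every visible $y$. He buys at the first date $x\le a$ at which he accepts.

Equivalently, he accepts when $v$ is at least the threshold valuation
$$\theta(x)=\max\Big\{p(x),\ \sup_{y\text{ visible from }x}\frac{xp(x)-yp(y)}{x-y}\Big\}.$$
A customer who declines keeps declining while the price stays fixed. Purchases therefore occur on arrival or at a price change. The cases $L=0$ and $L\ge N-1$ are Liu's myopic and strategic customers.

The regret is $av-xp(x)$ if the customer buys at $x$, and $av$ if he never buys. We write $R_L$ or $R(w)$ for the infimum over policies of the worst-case regret. A *launch customer* has $a=1$. We write $R^0_L$ or $R^0(w)$ for the minimax regret when only launch customers are allowed. The strategic value in discrete time is $R_S$.

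Given a regret budget $R$, define
$$V(x)=R+xp(x),\qquad b=\max\{R,\underline v\}.$$
A sale at $x$ stays within the budget exactly when $av\le V(x)$.

**Lemma 1.**

a) *If $(v,a)$ buys at $x$, then $u(x)\ge u(s)$ and $p(x)\le p(s)$ for all dates $s\in[x,a]$. If he never buys, then $u(s)<0$ for all $s\le a$.*

b) *If the worst-case regret is at most $R$, then $V(s)\ge s$ at every date $s$, and every customer with $av>V(s)$ buys strictly before $s$.*

c) *Shortening a customer's window never increases the regret.*

By part (c), $R_L^0\le R_L\le R_S$. All our results also hold if nature chooses each customer's window subject to an upper bound, in line with Liu's Proposition 12 on mixed markets.

Call $x$ a *sale date* if some launch customer buys at $x$.

**Lemma 2.** *Suppose the regret from every launch customer is at most $R<1$. Then $V\ge1$ at the first sale date, and $V(x)\le R+xb$ at the last sale date $x$. If $x>y$ are consecutive sale dates, then $\theta(x)\le V(y)$ and*
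$$V(x)\le R+xV(y).\tag{1}$$
*If in addition $y$ is visible from $x$, then*
$$V(x)\le(1+x-y)V(y).\tag{2}$$

Our policies make one of these inequalities bind at each step.

**Definition 2.** A *schedule* with budget $R>0$ consists of dates $1=z_0>\dots>z_n$ and numbers $V_0\ge\dots\ge V_n$, with $V_0\ge1$ and $V_n=R+z_nb$. Each link from $z_j$ to $z_{j+1}$ is of one of two kinds.

- *Gradual:* $V_j=(1+z_j-z_{j+1})V_{j+1}$.
- *Pause:* $z_{j+1}<\beta z_j$ and $V_j=R+z_jV_{j+1}$.

The schedule charges $(V_j-R)/z_j$ on $(z_{j+1},z_j]$, where $z_{n+1}=0$. A pause is *safe* if
$$V_{j+1}\,(2-a-z_{j+1}/a)\ge R\quad\text{for all real }a\text{ with }V_{j+1}<a\le z_j.\tag{3}$$
In particular, it is safe if $V_{j+1}\ge z_j$.

**Lemma 3.** *Under a schedule, the regret from every launch customer is at most $R$. If all pauses are safe, the regret from every customer is at most $R+\eta$. Here $\eta$ is the greatest length of a gradual link with a date in its interior, and $\eta=0$ if there is none.*

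## 4. Selling in Discrete Time

We first solve the problem for launch customers. Let $d_t=x_t-x_{t+1}$ and define
$$F_t(R)=\max\big\{R+x_tb,\ \ (1+d_t)F_{t+1}(R),\ \ R+x_tF_{t+L+1}(R)\big\},\tag{4}$$
omitting any term whose index exceeds $N$.

**Proposition 1.** (Launch customers) *For all $N$, $L$, $\delta$ and $\underline v$, the regret $R_L^0$ is the unique root of $F_1(R)=1$. With the third term of (4) deleted, the root is $R_S$.*

The three terms correspond to ending the markdowns, marking down gradually, and pausing. Limited foresight can help the seller only through the third. The next result determines when it does, with arrival times unknown.

**Proposition 2.** (Critical window) *Fix $\delta\in(0,1)$ and $L\ge0$.*

a) *$R_L=R_S$ for every $N$ and every $\underline v$ if and only if $\delta^L+\delta^{L+1}+\delta^{2L+2}\le1$.*

b) *$R_S-R_L\to0$ as $N\to\infty$ for every $\underline v$ if and only if $\delta^L+\delta^{L+1}\le1$.*

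For example, when $\delta=0.8$, four periods of foresight are as costly as unlimited foresight in every instance, and three are not. In long seasons a single period of foresight suffices exactly when $\delta\le(\sqrt5-1)/2$. As $\delta\to1$ with $\delta^L=e^{-rw}$, the two conditions become $rw\ge\ln(1+\sqrt2)$ and $rw\ge\ln2$. They differ because a final pause is especially useful when the season is about to end.

## 5. Continuous-Time Pricing

Throughout this section $\underline v=0$ and the season is unlimited. Repeated pauses lead to the partial theta function
$$\Theta(x)=\sum_{k\ge0}\beta^{k(k-1)/2}x^k=1+x\,\Theta(\beta x).$$
The same series underlies Liu's Proposition 2 on myopic customers in discrete time. Define also
$$W(x)=\max_{0\le z\le x}\Theta(z)e^{x-z}.$$

**Lemma 4.**

a) *The function $\ln\Theta(e^t)$ is strictly convex. There are unique positive numbers $\hat x$ and $y^\circ$ with $\Theta(\hat x)=(2-\beta)\Theta(\beta\hat x)$ and $\beta\Theta(y^\circ)=\Theta(\beta y^\circ)$. Moreover, $1/2\le\hat x<1$.*

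b) *There is an $x^*\ge0$ such that $\Theta(x)e^{-x}$ strictly increases on $[0,x^*]$ and strictly decreases afterwards. We have $x^*=0$ if and only if $\beta\le1/2$.*

c) *$1+xW(\beta x)\le W(x)$ for all $x\ge0$.*

All our upper bounds use a gradual markdown until a date $\xi$, followed by pauses slightly longer than $w$.

**Lemma 5.** *Let $\xi\in(0,1]$ and $R>e^{\xi-1}/\Theta(\xi)$. Then $R^0(w)\le R$. Suppose further that for each $x=\beta^k\xi$, $k\ge0$, the numbers $y=\beta x$ and $V=R\Theta(y)$ satisfy*
$$V(2-a-y/a)>R\quad\text{whenever }V\le a\le x.\tag{5}$$
*Then $R(w)\le R$.*

### 5.1. Launch Customers

**Proposition 3.** *For every $w>0$,*
$$R^0(w)=\frac1{W(1)}=\min_{0\le\xi\le1}\frac{e^{\xi-1}}{\Theta(\xi)}.$$

The staircase starts at $\min\{x^*,1\}$. As the window shrinks, the optimal form changes from a gradual markdown, to a markdown followed by a staircase, to a pure staircase.

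### 5.2. Unknown Arrival Times

**Proposition 4.** (Half-life threshold) *If $rw\ge\ln2$, then $R(w)=1/e$. If $rw<\ln2$, then $R(w)<1/e$. As $\kappa=\ln2-rw$ decreases to zero,*
$$R(w)=\frac1e\Big(1-\frac{32}{3}\kappa^3+O(\kappa^4)\Big).$$

Liu's Corollary 2 shows that nature sends strategic customers at the start of the season. With limited foresight, a customer who arrives during a pause can see the next markdown and may wait for it. The next result says exactly when late arrivals raise the minimax regret. Let
$$\gamma=\frac{\ln(2-\beta)}{\ln(1/\beta)},\qquad
\Lambda(x)=\begin{cases}e^{x-1}&\text{if }x\ge\gamma,\\ e^{\gamma-1}(x/\gamma)^\gamma&\text{if }x\le\gamma.\end{cases}$$

**Proposition 5.** (Cost of late arrivals) *If $x^*\le\hat x$, then $R(w)=R^0(w)$. If $x^*>\hat x$, then*
$$R(w)\ge\Lambda(\hat x)/\Theta(\hat x)>R^0(w).$$

Numerical evaluation puts the crossing $x^*=\hat x$ at $rw\approx0.604$. The proofs do not use this value.

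For short windows, the seller can make every pause safe by pricing so that even the highest valuation, arriving anywhere in the pause, can be served at its end. This turns out to be optimal.

**Proposition 6.** (Short windows) *Let $\bar R=y^\circ/\Theta(\beta y^\circ)$. For every $w>0$ we have $R(w)\le\bar R\le e^{2rw}/4$. There is an absolute constant $c_0>0$ such that $R(w)=\bar R$ whenever $rw\le c_0$. As $rw\to0$,*
$$R(w)=\frac14+\frac{rw}{2}+O\big((rw)^2\big).$$

Table 1 illustrates the intermediate range. The lower bounds come from Proposition 5. The upper bounds come from Lemma 5 with $\beta\xi=0.46,\ 0.47,\ 0.495$ in the first three rows, and from Proposition 6 in the last.

**Table 1.** Numerical values, with bounds rounded outwards.

| $\beta$ | $rw$ | $R^0(w)$ | Range for $R(w)$ |
|---|---|---|---|
| 0.6 | 0.511 | 0.349 | [0.353, 0.355] |
| 0.7 | 0.357 | 0.313 | [0.335, 0.340] |
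| 0.8 | 0.223 | 0.268 | [0.314, 0.326] |
| 0.9 | 0.105 | 0.204 | [0.286, 0.304] |

## 6. Concluding Remarks

The strategic guarantee cannot be improved once customers look beyond a finite critical window, which we have identified in discrete and in continuous time. Below that window the seller gains by pausing.

We have not determined $R(w)$ exactly when $rw>c_0$ and $x^*>\hat x$, and we have not computed $c_0$. Other open problems are the continuous-time model with a finite season or with $\underline v>0$, and customers whose discount rate differs from the seller's.

## References

Aflaki, A., P. Feldman, R. Swinney. 2020. Becoming strategic: Endogenous consumer time preferences and multiperiod pricing. *Operations Research* 68(4).

Bergemann, D., K. Schlag. 2008. Pricing without priors. *Journal of the European Economic Association* 6(2–3) 560–569.

Besbes, O., I. Lobel. 2015. Intertemporal price discrimination: Structure and computation of optimal policies. *Management Science* 61(1) 92–110.

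Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Operations Research* 65(1) 104–129.

Jehiel, P. 1995. Limited horizon forecast in repeated alternate games. *Journal of Economic Theory* 67(2) 497–519.

Liu, Y. Robust pricing in discrete time. Working paper, New York University.

Liu, Y., W. L. Cooper. 2015. Optimal dynamic pricing with patient customers. *Operations Research* 63(6) 1307–1319.

Lobel, I. 2020. Dynamic pricing with heterogeneous patience levels. *Operations Research* 68(4).

Stokey, N. 1979. Intertemporal price discrimination. *Quarterly Journal of Economics* 93(3) 355–371.

## Appendix

**Proof of Lemma 1.** (a) Consider the dates from arrival up to and including purchase, or all dates from arrival onwards if there is no purchase. Suppose $u\ge0$ at one of them. Then $u$ attains a maximum over these dates, because a nonnegative $u$ is largest at the start of a constant-price interval.

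Suppose the maximum is attained at a declined date $m$. Some $y$ visible from $m$ has $u(y)>u(m)$, so the customer must buy at a date $x\in(y,m)$. But then $y$ is visible from $x$ and $u(y)>u(x)$, a contradiction. This proves the claims about $u$. Also, $v-p(s)\le(x/s)(v-p(x))\le v-p(x)$.

(b) By (a), the regret from customer $(1,s)$ is at least $u(s)=s-sp(s)$, so $V(s)\ge s$. If $av>V(s)$, then $a>s$. If this customer does not buy before $s$, his discounted payment is at most $sp(s)$ by (a), and the regret exceeds $R$.

(c) A shorter window lowers the thresholds, so any purchase occurs weakly earlier. By (a), the discounted payment is weakly larger. □

**Proof of Lemma 2.** Higher valuations buy weakly earlier. Valuation $1$ buys because $R<1$, and so $V\ge1$ at the first sale date. For consecutive sale dates $x>y$, the infimum of the valuations buying at $x$ equals the supremum of those buying at $y$. The former is at least $\theta(x)$ and the latter is at most $V(y)$. Inequalities (1) and (2) now follow from the definition of $\theta$.

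At the last sale date, the infimum of the buying valuations is either $\underline v$ or the supremum of the valuations that never buy. That supremum is at most $R$, so the price is at most $b$. □

**Proof of Lemma 3.** We first show that every valuation $v\ge V_{j+1}$ accepts at $z_j$, for $j<n$. Let $k\ge j$ be the first index that starts a pause or equals $n$. The price at $z_k$ is $V_{k+1}$ or $b$, so $u(z_k)\ge0$. For $j\le i<k$,
$$u(z_i)-u(z_{i+1})=(z_i-z_{i+1})(v-V_{i+1})\ge0.$$
Utility does not increase within these constant-price intervals, and no later interval is visible from $z_j$. The claim follows.

Hence a customer who declines at $z_j$ and buys at $z_{j+1}$ has $v<V_{j+1}$, and the regret is at most $R$. A customer who never buys has $v<b$, and so $v<R$. A purchase at $z_0$ has regret at most $R$ because $V_0\ge1$. This covers all launch customers.

Now let the pauses be safe. We show by induction that $V_j\ge z_j$. Write $x=z_j$, $y=z_{j+1}$ and $V=V_{j+1}$. A gradual link gives $V\ge x/(1+x-y)\ge y$. For a pause with $V<x$, condition (3) at $a=x$ gives $V(2-y/x)\ge R+xV=V_j\ge x$. Hence $V\ge x/(2-y/x)\ge y$.

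Consider an arrival at $a\in(z_{j+1},z_j]$. An immediate purchase has regret at most $z_j-V_j+R\le R$. The only remaining case is an arrival at $a\in(y,x)$ who buys at $y$. On a gradual link the regret is at most $a-V+R\le R+\eta$.

During a pause the price is $V$, and Lemma 1(a) gives $yv-V+R\ge a(v-V)$. If $av>V$, then $a>V$ and
$$R\ge V(1-a)+(a-y)v>V(2-a-y/a),$$
contradicting (3). So $av\le V$, and the regret is at most $R$. □

**Proof of Proposition 1.** Each $F_t$ is continuous, and induction gives $F_t(R')\ge F_t(R)+R'-R$ for $R'>R$. Also $F_1(0)=\underline v<1\le F_1(1/2)$, so the root exists and is unique. The values $F_t$ are nonincreasing in $t$.

Suppose a policy has launch regret at most $R<1$. Lemma 2 and backward induction give $V(x_t)\le F_t(R)$ at each sale date. For a visible next sale date $x_s$, use (2) and $1+x_t-x_s\le\prod_{k=t}^{s-1}(1+d_k)$. Otherwise, use (1) and $F_s\le F_{t+L+1}$. Hence $F_1(R)\ge1$.

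Conversely, if $F_1(R)=1$, following the maximizing terms of (4) from $t=1$ produces a schedule, and Lemma 3 applies. For $L\ge N-1$ this schedule has no pauses and $\eta=0$, so its guarantee holds for all arrival dates. □

**Proof of Proposition 2.** Let $S_t(R)$ be recursion (4) without its third term, and set
$$P_t=(1+x_N)\prod_{k=t}^{N-1}(1+d_k),\qquad E(x)=\prod_{k\ge0}\big(1+(1-\delta)\delta^kx\big).$$
Then $S_t\ge RP_t\ge R(1+x_t)$, and $S_t=RP_t$ when $\underline v=0$. For fixed $t$, $P_t\to E(x_t)$ as $N\to\infty$.

Write $s=t+L+1$, $x=x_t$ and $y=x_s$. Let $\sigma=\sum_{t\le i<j<s}d_id_j$. Summing the geometric series gives $\sigma=x^2(1-\delta^{L+1})(\delta-\delta^{L+1})/(1+\delta)$. Therefore
$$\sigma-y^2=\frac{\delta x^2}{1+\delta}\big(1-\delta^L-\delta^{L+1}-\delta^{2L+2}\big).\tag{6}$$

*Sufficiency in (a).* We have $R/S_s\le1/(1+y)\le1-y+y^2$. If (6) is nonnegative, then
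$$R+xS_s\le(1+x-y+\sigma)S_s\le S_s\prod_{k=t}^{s-1}(1+d_k)\le S_t.$$
Thus $F_t=S_t$ for all $t$, and $R_L^0=R_L=R_S$.

*Sufficiency in (b).* Write $E(x)=\sum_kc_kx^k$. The identity $E(x)=(1+(1-\delta)x)E(\delta x)$ gives $c_0=1$ and
$$c_{k+1}=\frac{\delta^kc_k}{1+\delta+\dots+\delta^k}\ge\Big(\frac{\delta}{1+\delta}\Big)^kc_k\ge\delta^{(L+1)k}c_k.$$
The last step uses the assumed condition. Hence $1+xE(y)\le E(x)$.

As $N\to\infty$, $S_t$ increases to a finite limit $S_t^\infty\ge RE(x_t)$. Consequently,
$$R+xS_s^\infty\le S_s^\infty\,\frac{1+xE(y)}{E(y)}\le S_s^\infty\,\frac{E(x)}{E(y)}\le S_t^\infty.$$
So $F_t\le S_t^\infty$ for every $N$. For any $R'>R_L^0$ we then have $S_1^\infty(R')>1$, so $R_S<R'$ in all sufficiently long seasons. This gives $\lim_{N\to\infty}R_S\le R_L^0\le R_L\le R_S$ for every season length, which proves the claim.

*Necessity.* Take $\underline v=0$, so that $R_S=1/P_1\ge1/e$. Suppose that $x\le1/6$ and $\mu=(1+xP_s)/P_t>1$. Note that $\mu\le2$. Use gradual links between consecutive periods, except for one pause from $t$ to $s$. This is a schedule with budget $R=R_S/\mu>1/6$. Its pause is safe because $R>x$. Hence $R_L\le R_S/\mu$.

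If the condition in (a) fails, take $s=N$. Then $1+xP_s-P_t=y^2-\sigma+O(x^3)$, which is positive for large $N$ by (6).

If the condition in (b) fails, then
$$1+xE(y)-E(x)=\Big(\delta^{L+1}-\frac{\delta}{1+\delta}\Big)x^2+O(x^3)$$
is positive for some fixed large $t$. As $N\to\infty$, $\mu$ converges to a limit greater than $1$. □

**Proof of Lemma 4.** (a) Strict convexity holds for any such power series with positive coefficients, by Cauchy–Schwarz. The ratio $\Theta(x)/\Theta(\beta x)=x+1/\Theta(\beta x)$ therefore increases strictly from $1$ to $\infty$. This defines $\hat x$ and $y^\circ$. At $x=1$ the ratio exceeds $2-\beta$, since $\Theta(\beta)<1/(1-\beta)$. So $\hat x<1$.

We also have $\Theta(\beta\hat x)\le(2-\beta)\Theta(\beta^2\hat x)$. Hence
$$(1-\beta)\Theta(\beta\hat x)=\Theta(\hat x)-\Theta(\beta\hat x)=\hat x\big[\Theta(\beta\hat x)-\beta\Theta(\beta^2\hat x)\big]\le2\hat x(1-\beta)\Theta(\beta\hat x),$$
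and $\hat x\ge1/2$.

(b) We have
$$\Theta'(x)-\Theta(x)=\sum_{k\ge1}\big((k+1)\beta^k-1\big)\beta^{k(k-1)/2}x^k.$$
The sequence $(k+1)^{1/k}$ decreases from $2$ to $1$. If $\beta\le1/2$, no coefficient is positive and some are negative. Otherwise the coefficients change sign exactly once, from positive to negative. After division by a suitable power of $x$, the series is then strictly decreasing and has exactly one positive zero.

(c) If $\beta\le1/2$, then $W(x)=e^x$, and the claim follows from $k\beta^{k-1}\le1$ by comparing coefficients.

Let $\beta>1/2$, $C=\Theta(x^*)e^{-x^*}\ge1$ and $x'=x^*/\beta$. For $x\le x'$ the left side equals $\Theta(x)\le W(x)$. For $x\ge x'$ we must show that $f(x)=e^{-x}(1+Cxe^{\beta x})\le C$. At $x'$, the function $f$ has the same value and derivative as $\Theta(x)e^{-x}$. Thus $f(x')\le C$ and $f'(x')<0$.

Now $e^xf'(x)=g(x)-1$, where $g(x)=Ce^{\beta x}(1-(1-\beta)x)$ first increases and then decreases. Since $g(0)\ge1>g(x')$, we have $g<1$ beyond $x'$. So $f$ keeps decreasing. □

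**Proof of Lemma 5.** Choose $\beta'<\beta$. Use $m$ equal gradual links from $1$ to $\xi$, or none if $\xi=1$. Follow them with pauses through the dates $\xi,\beta'\xi,\dots,\beta'^n\xi$, and define the $V_j$ backwards by Definition 2. At the date $\beta'^k\xi$, the ratio $V_j/R$ is the partial sum through degree $n-k+1$ of the series $\Theta$ with parameter $\beta'$. The $V_j$ are therefore nonincreasing.

Let $m,n\to\infty$ and $\beta'\uparrow\beta$. The value at $\beta'^k\xi$ tends to $R\Theta(\beta^k\xi)$, and $V_0\to R\Theta(\xi)e^{1-\xi}>1$. So we eventually have a schedule.

Pauses starting at dates at most $R$ are safe. There are boundedly many others. They are eventually safe under (5), which is a strict inequality on a compact, possibly empty, interval. Since $\eta\to0$, Lemma 3 gives both claims. □

**Proof of Proposition 3.** Suppose the launch regret is at most $R<1$. We have $W(x)\ge1+x$, and $W(x)\ge W(y)e^{x-y}$ for $y\le x$. Lemmas 2 and 4(c) then give, by backward induction,
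$$V(x)\le RW(x)\quad\text{at every sale date }x.\tag{7}$$
At the first sale date this yields $1\le RW(1)$. Lemma 5 gives the matching upper bound. □

**Proof of Proposition 4.** For $\xi\le0.1$ we have $e^{\xi-1}/\Theta(\xi)\ge(1-\xi)/e>\xi$. Condition (5) is then vacuous, and $R(w)\le e^{\xi-1}/\Theta(\xi)$. Letting $\xi\to0$ gives $R(w)\le1/e$.

If $\beta\le1/2$, then $R(w)\ge R^0(w)=1/e$. If $\beta>1/2$, any $0<\xi<\min\{x^*,0.1\}$ gives $R(w)<1/e$.

As $\beta\downarrow1/2$, Lemma 4(b) and continuity give $x^*\to0$. We may then take $\xi=x^*$, so that $R(w)=R^0(w)$. Since $2\beta-1=\kappa+O(\kappa^2)$,
$$\Theta(x)e^{-x}=1+\frac{\kappa x^2}{2}-\frac{x^3}{24}+O(\kappa^2x^2+\kappa x^3+x^4).$$
Differentiating the series gives $x^*=8\kappa+O(\kappa^2)$. The maximum is therefore $1+\frac{32}3\kappa^3+O(\kappa^4)$. □

The next lemma limits the gain from any invisible markdown, whatever prices are posted before it. Note that $\beta\le\gamma<1$. The first inequality is $\beta^{-\beta}\le2-\beta$, a case of the weighted AM–GM inequality. The second is $\beta(2-\beta)<1$.

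**Lemma 6.** *In the setting of Section 5, suppose the worst-case regret is at most $R<1$. Let $x>y$ be consecutive sale dates with $y<\beta x$ and $V(y)<y/\beta$. Then for some $a\in[y/\beta,x]$,*
$$V(x)\le V(y)(a/y)^\gamma e^{x-a}.$$

**Proof of Lemma 6.** Let $M(s)=V(y)(s/y)^\gamma$. Take $s\in[y,\beta x)$ with $V(s)\le M(s)$, and put $a=s/\beta$. Since $\gamma<1$, we have $M(s)<a$.

By Lemma 1(b), every valuation above $M(s)/a$ arriving at $a$ buys before $s$. These purchases occur at finitely many dates, so one such date $z\in(s,a]$ has $\theta(z)\le M(s)/a$. As $s$ is visible from $z$,
$$V(z)\le M(s)\Big(1+\frac{z-s}{a}\Big)\le M(z).$$
The second inequality is $1+\beta(\rho-1)\le\rho^\gamma$ for $\rho\in[1,1/\beta]$. It holds by concavity, with equality at both endpoints.

Start at $s=y$ and repeat. Each $z$ is either $s/\beta$ or a price change, so after finitely many steps $\beta x\le z\le a<x$. At that step, use $\theta(x)\le V(y)\le M(s)$ to obtain
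$$V(x)\le M(s)\Big(1+\frac{z-s}{a}+x-z\Big)\le M(s)(2-\beta+x-a)\le M(a)e^{x-a}.\qquad\square$$

**Proof of Proposition 5.** *The case $x^*\le\hat x$.* Proposition 4 covers $x^*=0$, so let $x^*>0$. At $\beta=0.56$, summing the series gives $\Theta(1)<2.77<\Theta'(1)$. The ratio $\Theta'(1)/\Theta(1)$ is the mean of $k$ under the weights $\beta^{k(k-1)/2}$, and it increases with $\beta$. Thus $x^*<1$ forces $\beta<0.56$. Since $W(1)$ increases with $\beta$, it follows that $R^0(w)>1/2.77>0.36$.

Take $0<\xi<x^*$ and $R>e^{\xi-1}/\Theta(\xi)$. We check (5) when $V\le x$. By concavity in $a$, the two endpoints suffice.

- At $a=x$, condition (5) reads $(2-\beta)\Theta(\beta x)>\Theta(x)$. This holds because $x<\hat x$.
- At $a=V$ with $V\ge\beta$, it follows from the case $a=x$, because $(x+\beta)-(V+y/V)=(x-V)(1-\beta/V)\ge0$.
- At $a=V$ with $V<\beta$, we need $y+R<2V-V^2$. Since $y<x^*$, we have $V\ge Re^y$. Therefore $y+R\le\ln V+R-\ln R<\ln V+1.382$. The function $2V-V^2-\ln V$ is decreasing and exceeds $1.386$ at $V=0.56$, which gives the inequality.

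Lemma 5 with $\xi\uparrow x^*$ now gives $R(w)=R^0(w)$.

*The case $x^*>\hat x$.* Here $W=\Theta$ on $[0,\hat x]$. The definition of $\Lambda$ gives
$$\Lambda(x)\ge\Lambda(y)\max\{e^{x-y},(x/y)^\gamma\}\quad\text{for }y\le x.\tag{8}$$
Since $\Lambda(1)=1$, for $x\in[1/2,1]$ we get $\Lambda(x)/x\le x^{\gamma-1}\le2^{1-\beta}\le2-\beta$. By Lemma 4(a), $\Theta(y)y^{-\gamma}$ takes equal values at $\beta\hat x$ and $\hat x$. It is smaller between these points and increasing after $\hat x$.

Suppose a policy has regret at most $R=\lambda\Lambda(\hat x)/\Theta(\hat x)$, with $\lambda<1$. By (7), sale dates below $\hat x$ have $V<1$. We show that $V(x)\le\lambda\Lambda(x)$ at sale dates $x\ge\hat x$, by induction from the last to the first. This will contradict $V\ge1$ at the first sale date.

Let $y$ be the sale date after $x$. If there is none, set $y=0$ and $V(0)=R$. Put $y'=\max\{y,\hat x\}$.

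(i) Suppose $y\le\beta\hat x$. By (1), (7) and (8),
$$V(x)\le R\big[\Theta(\hat x)+(x-\hat x)\Theta(\beta\hat x)\big]\le R\Theta(\hat x)e^{x-\hat x}\le\lambda\Lambda(x).$$

(ii) Suppose $y\ge\beta x$. Then $V(y)\le\lambda\Lambda(y')e^{y-y'}$. This is the induction hypothesis if $y\ge\hat x$, and otherwise it follows from (7) and Lemma 4(b). Now (2) and (8) give the claim.

(iii) Suppose $\beta\hat x<y<\beta x$. Then $V(y)\le\lambda\Lambda(y')(y/y')^\gamma$, by the induction hypothesis or by (7) and the shape of $\Theta(y)y^{-\gamma}$. Consequently $V(y)/y\le\lambda(2-\beta)\beta^{\gamma-1}=\lambda/\beta$. Lemma 6 supplies $a\in[y',x]$ with
$$V(x)\le\lambda\Lambda(y')(a/y')^\gamma e^{x-a}\le\lambda\Lambda(x).$$

This proves $R(w)\ge\Lambda(\hat x)/\Theta(\hat x)$. It remains to show that $W(1)>\Theta(\hat x)/\Lambda(\hat x)$. If $\hat x\ge\gamma$, this holds because $\Theta(x)e^{-x}$ is still increasing at $\hat x<1$. If $\hat x<\gamma$, then
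$$W(1)\ge\Theta(\gamma)e^{1-\gamma}>\Theta(\hat x)(\gamma/\hat x)^\gamma e^{1-\gamma}=\Theta(\hat x)/\Lambda(\hat x).\qquad\square$$

**Proof of Proposition 6.** Let $h(y)=y/\Theta(y)$. By Lemma 4(a), $\ln h$ is concave in $\ln y$, and $h(\beta y^\circ)=h(y^\circ)=\beta\bar R$. Hence $h\ge\beta\bar R$ on $[\beta y^\circ,y^\circ]$, and $h\le\beta\bar R$ at every grid point $\beta^ky^\circ$, $k\in\mathbb Z$.

*Upper bound.* Let $\xi$ be the grid point in $(\beta,1]$, and let $R>\bar R$. Then $R\Theta(y)>y/\beta$ at every grid point. So (5) is vacuous and $R\Theta(\xi)>1$. Lemma 5 gives $R(w)\le\bar R$.

The equation for $y^\circ$ gives $\Theta(\beta y^\circ)=\beta/(1-\beta y^\circ)$. Therefore
$$\bar R=\frac{\beta y^\circ(1-\beta y^\circ)}{\beta^2}\le\frac1{4\beta^2}.$$
Put $\varepsilon=1-\beta$. The coefficient of $y^k$ in $(\Theta(\beta y)-\beta\Theta(y))/\varepsilon$ is $1-k+O(k^3\varepsilon)$. The series thus equals $(1-2y)/(1-y)^2+O(\varepsilon)$, uniformly on $[0,3/4]$. It follows that $y^\circ=1/2+O(\varepsilon)$ and $\bar R=1/(4\beta^2)+O(\varepsilon^2)$, which is the stated expansion.

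*Lower bound.* Suppose a policy has regret at most $R<\bar R$. We derive a contradiction for small $\varepsilon$. All $o(1)$ terms below are uniform over policies. Define $D(x)=V(x)-x$, which is nonnegative by Lemma 1(b).

*Step 1: a date near or after $1/2$ at which $D$ is small.* Convexity gives $y^\circ\Theta'(y^\circ)>\Theta(y^\circ)$. Since $y^\circ<1$, we have $y^\circ<x^*$, and $W=\Theta$ on $[0,y^\circ]$. Let $s_*$ be the smallest sale date that is at least $\beta y^\circ$. It exists, since otherwise (7) would give $1\le R\Theta(\beta y^\circ)<y^\circ$.

If $s_*\le y^\circ$, then $V(s_*)\le Rs_*/h(s_*)<s_*/\beta$. If $s_*>y^\circ$, then Lemma 2 and (7) give
$$s_*\le V(s_*)<\bar R+s_*y^\circ\le\frac{s_*}{y^\circ}\big(\bar R+(y^\circ)^2\big)=\frac{s_*}{\beta}.$$
In particular, $s_*<\bar R/(1-y^\circ)$ in this case. In both cases,
$$s_*\le\tfrac12+o(1),\qquad D(s_*)<d_*:=(1/\beta-1)s_*.$$

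*Step 2: small values of $D$ recur at earlier dates.* Suppose $D(y)<d\le(1/\beta-1)y$. We claim that for each $s\in[y,1-d]$ there is a date $z\in(s,s+d]$ with $D(z)\le D(y)$.

Let $z\in[y,s]$ satisfy $D(z)\le D(y)$. Since $z+d>V(z)$, customer $(1,z+d)$ buys at some $z'\in(z,z+d]$. The date $z$ is visible from $z'$, and this customer's utility is $R-D$. So $D(z')\le D(z)$. Each $z'$ is either $z+d$ or a price change, so repeating from $z=y$ passes $s$ in finitely many steps. This proves the claim.

*Step 3: twenty separated sales.* For $n=1,\dots,20$, let $s_n$ be the purchase date of the launch customer with valuation $v_n=\frac12+\frac1{4n}$. He buys because $v_n>R$. From $s_n\le V(s_n)\le R+s_nv_n$ we get
$$s_n\le\frac12+\frac1{4n-2}+o(1).$$
Step 2, with $y=s_*$, $d=d_*$ and $s=v_n-2d_*$, gives a date $z>v_n-2d_*$ with $V(z)<v_n$. Lemma 1(b) then gives $s_n>v_n-2d_*$.

Set $s_{21}=s_*$ and $c=0.51$. For small $\varepsilon$, these bounds imply $s_n\ge c$ and $s_{n+1}<\beta s_n$ for all $n\le20$.

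*Step 4: each sale forces $D$ down.* Set $d_{21}=d_*$ and define $d_n$ by
$$\varepsilon c-d_n=\tfrac54(\varepsilon c-d_{n+1}).$$
Since $\varepsilon c-d_{21}\ge\varepsilon(0.01-o(1))$, every $d_n$ is less than $\varepsilon c$. We show by downward induction that $D(s_n)<d_n$. The case $n=21$ is Step 1.

Apply Step 2 with $y=s_{n+1}$, $d=d_{n+1}$ and $s=\beta s_n$. This gives a date $z$ visible from $s_n$, with $D(z)<d_{n+1}$ and $s_n-z\ge\varepsilon c-d_{n+1}$. Valuation $v_n\le3/4$ accepts at $s_n$, so
$$D(s_n)\le D(z)-(1-v_n)(s_n-z)<d_{n+1}-\tfrac14(\varepsilon c-d_{n+1})=d_n.$$

Finally, $(5/4)^{20}>86$, so $\varepsilon c-d_1\ge86\,\varepsilon(0.01-o(1))>\varepsilon c$. Hence $D(s_1)<d_1<0$, a contradiction. □
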